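# Low-Rate Feedback for Broadcast Channels via Natural Type Selection

Claude

*Autonomous unpublished manuscript*

**Abstract.** For a memoryless broadcast channel with two receivers, private messages and conditionally independent outputs, we ask how much is gained from feedback of a small total rate of $r$ nats per channel use. We propose a scheme in which the feedback selects among the types that occur naturally in blocks already sent. The transmitter then decides what to disclose about each block.

We show that the scheme is optimal to leading order in $r$ for the erasure channel in which each receiver gets a packet with probability $p\in(0,1)$ and the feedback depends only on the erasure patterns. The sum capacity is $p+\frac12\sqrt{p(1-p)\,r}+O(r^{3/4})$ packets per use, and a similar formula holds for every fixed ratio of the two rates. If the reception probabilities differ, the gain from such feedback is at most linear in $r$. We also treat two identical Gaussian channels, and two identical discrete channels with positive transition probabilities and positive capacity. When their receivers share the feedback rate equally, the gain in sum capacity is of order exactly $\sqrt r$.

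## I. Introduction

Consider a transmitter with a private message for each of two receivers, whose channels are independent and statistically identical. Without feedback, either receiver can decode whatever the other can. The sum of the rates is therefore limited by the capacity of a single channel, and time sharing is optimal. Full feedback can raise this limit. Suppose, however, that the receivers can return only about one bit per long block. We would like to know how many message bits such a bit can buy.

The question is suggested by the scheme of Tridenski and Zamir [1], which brings natural type selection from lossy compression [2] to channel coding. Their receiver compares a statistic of the joint type of each block with a threshold and returns one bit. The types that pass the test become the new codebook distribution. On a single memoryless channel, such a mechanism can at best restore the ordinary capacity. With two receivers it can do more, because their types fluctuate independently. In a block of length $m$, one receiver typically obtains about $\sqrt m$ more nats than the other. If the block could be assigned to the luckier receiver after it was sent, one feedback bit would be worth about $\sqrt m$ nats.

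Feedback is known to enlarge the capacity region of the Gaussian broadcast channel [3], and general inner bounds are given in [4], [5]. For the erasure channel, the region is known with full feedback [6] and with full feedback from one receiver [7]. Bounds for intermittent and rate-limited feedback appear in [8], [9]. Closest to our question, Wu and Wigger [10] showed that any positive feedback rate helps for a large class of channels in which one receiver is strictly less noisy. To our knowledge, these works do not determine the order of the gain as the feedback rate vanishes. Time sharing with a full-feedback scheme gives a gain linear in that rate. A square-root gain was found by Noorzad, Effros and Langberg [11] in a different setting: a multiple-access channel with a helper that has access to the messages before transmission.

Here we determine the leading term of the gain for the symmetric erasure channel with independent erasures. Suppose that the feedback has total rate $r$ and depends only on the erasure patterns, and that one user has a share $\alpha\in(0,1/2]$ of the sum rate. The largest sum rate is then

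$$p+\sqrt{\alpha\,p(1-p)\,r/2}+O(r^{3/4}).$$

The channel dispersion $p(1-p)$, which usually measures a finite-blocklength penalty, thus sets the size of a gain in capacity. The leading term does not depend on how $r$ is divided between the receivers, and interaction does not improve it. For unequal reception probabilities, the gain per feedback nat is bounded, and we find how the bound diverges as the probabilities merge. Finally, a single threshold bit per block gives the optimal order $\sqrt r$ for two identical Gaussian channels, and for two identical positive discrete channels of nonzero capacity.

The schemes draw on multiuser diversity [12], on coding with overheard packets [6], and on sending a mixture of fresh data that is sorted out when delayed feedback arrives [7], [13]. The main step is the converse, which couples the two erasure patterns by generating them in opposite time directions.

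Section II describes the model and the scheme, and Section III computes its rates. Section IV proves the converse and the main result. Section V treats the other channels, and Section VI discusses the assumptions.

## II. Selection scheme

Let $W_1(y_1|x)W_2(y_2|x)$ be a memoryless broadcast channel, used $n$ times to send independent uniform messages $M=(M_1,M_2)$. After use $t$, receiver $j$ noiselessly returns a symbol $F_{jt}$ from a finite alphabet $\mathcal F_{jt}$, where

$$\sum_{t}\ln|\mathcal F_{jt}|\le nr_j,\qquad r=r_1+r_2 .$$

Write $F^t$ for all feedback up to time $t$, and $F=F^n$. Then $H(F)\le nr$. The input $X_t$ is a function of $(M,F^{t-1})$, and $F_{jt}$ is a function of $(Y_j^t,F^{t-1})$. Our converses thus allow each receiver to overhear the other's feedback, although our schemes do not use this.

The achievable rates are the closure of those attained with vanishing average error probability. Any randomization can be fixed without increasing this probability, so the converses need only consider deterministic codes.

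In the *erasure channel*, the input is a packet from an alphabet of size $q\ge2$. Receiver $j$ sees $X_t$ if $S_{jt}=1$, and an erasure otherwise. All the $S_{jt}$ are independent, with $\Pr\{S_{jt}=1\}=p_j$ and $0<p_1\le p_2<1$. We identify the pattern $S_j$ with the set of received positions, and put

$$\Delta=p_2-p_1,\qquad V=\max_j\,p_j(1-p_j).$$

The feedback consists of *erasure reports* if each $F_{jt}$ is a function of $(S_j^t,F^{t-1})$. For this channel, message rates are counted in packets, that is, in units of $\ln q$ nats. Feedback is always counted in nats. We write $h(\cdot)$ and $d(\cdot\|\cdot)$ for the binary entropy and divergence.

The scheme has three steps.

*Transmission.* Message $M_j$ selects a sequence of $N$ symbols $U_j$ from an i.i.d. outer codebook over a finite alphabet. Each pair $(U_1,U_2)$ is mapped to a frame of $\ell$ channel inputs by a random inner codebook $B$. This codebook is drawn afresh for every frame and is known to all. Let $\mathbf Y_j$ be the output of a frame at receiver $j$.

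*Selection.* Receiver $j$ computes a finite-valued statistic $G_j$ of $(\mathbf Y_j,B)$ for each frame, and then attaches a label $J_j$ to each frame as follows. Fix a conditional distribution $\Phi(v|g)$ of the label given the statistic, with label marginal $\pi$. The receiver scans a shared list of candidate label sequences, drawn i.i.d. from $\pi$. A candidate whose joint type with the $N$ statistics is $\hat P$ is accepted with probability

$$\min\Big\{1,\ \exp\Big(N\Big[\sum_{g,v}\hat P(g,v)\ln\frac{\Phi(v|g)}{\pi(v)}-T\Big]\Big)\Big\}.\tag{1}$$

The index of the first accepted candidate is fed back. The parameters $\Phi$ and $T$ may differ between the receivers.

*Disclosure.* For each frame, the transmitter forms a function $Z$ of $(U_1,U_2,J_1,J_2)$. It conveys the $N$ values of $Z$ to both receivers, which then decode their outer codes.

For the erasure channel we take $\ell=m$, and let each $U_j$ consist of $k$ uniform packets, with $k$ slightly above $mp_2$. The inner codebook assigns an independent uniform word to every pair $(U_1,U_2)$. Let $s_j$ be the number of packets of the frame that reach receiver $j$. Only receiver 1 reports, with statistic $s_1$ and label $J\in\{1,2\}$. The disclosure is $Z=(J,U_{3-J})$. Its effect is the following.

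| Label | Disclosed | Receiver 1 learns | Receiver 2 learns |
|---|---|---|---|
| $J=1$ | $U_2$ | about $s_1$ packets of $U_1$ | all of $U_2$ |
| $J=2$ | $U_1$ | all of $U_1$ | about $s_2$ packets of $U_2$ |

The disclosure is ordinary data for one user, and it hands the frame to the other.

## III. Selection of a type

Let $C_0>0$ be the capacity for a common message without feedback.

**Proposition 1.** *For every $\tau\ge\ell+\max_jH(Z|\mathbf Y_j,B)/C_0$, the rates*

$$R_j=I(U_j;\mathbf Y_j,Z\,|\,B)/\tau$$

*are achievable with feedback rates $r_j=I(G_j;J_j)/\tau$. All quantities refer to one frame, with $J_j$ drawn from $\Phi(\cdot|G_j)$.*

*Proof.* The selection step is channel simulation by rejection sampling, as in [14]. Fix $\delta>0$ and take $T=I(G_j;J_j)+\delta$. Given the statistics $g^N$, the accepted candidate has a law proportional to

$$\min\{\Phi^N(v^N|g^N),\ e^{NT}\pi^N(v^N)\}.$$

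By the law of large numbers, the total mass of this measure tends to one in probability. Each candidate is accepted with probability $e^{-NT}$ times that mass, so a list of length $e^{N(T+\delta)}$ suffices. Up to a vanishing total variation, we may therefore treat the frames as i.i.d., with labels drawn from $\Phi$.

Bin $Z^N$ at rate $\max_jH(Z|\mathbf Y_j,B)+\delta$, and send the bin index as a common message. Both receivers recover $Z^N$ by the Slepian–Wolf theorem. The outer code of user $j$ then sees the memoryless channel from $U_j$ to $(\mathbf Y_j,Z,B)$, and random coding attains its mutual information. Add idle time as needed to meet the feedback constraint, let $\delta\to0$, and fix all the randomness. $\square$

**Proposition 2.** *For the erasure channel, let $0<\kappa\le1/6$ and put*

$$k=\lceil m(p_2+\kappa)\rceil,\qquad \beta=\Pr\{J=1\},\qquad \epsilon=\frac{e^{-2m\kappa^2}}{4\kappa}.$$

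*For every $\tau\ge m+\big(k+h(\beta)/\ln2\big)/p_1$, erasure reports of rates $r_1=I(s_1;J)/\tau$ and $r_2=0$ achieve*

$$\begin{aligned}\tau R_1&=(1-\beta)k+\mathbb E[s_1\mathbf 1\{J=1\}]-\epsilon,\\ \tau R_2&=\beta k+(1-\beta)mp_2-\epsilon,\end{aligned}\tag{2}$$

*where a negative rate is replaced by zero.*

*Proof.* In packets, $C_0=p_1$ and $H(Z)\le k+h(\beta)/\ln2$. The erasure patterns and $J$ are independent of $(U_1,U_2,B)$, and $J$ is independent of $s_2$.

If $J=2$, receiver 1 learns $U_1$. If $J=1$ and the received set $A$ has size $s$, its information about $U_1$ is $H(X_A|U_2,B)$. Two independent draws of $U_1$ give the same $X_A$ with probability at most $q^{-k}+q^{-s}$. Since entropy is at least collision entropy, Jensen's inequality gives

$$H(X_A|U_2,B)\ge s-\log_q(1+q^{s-k}).$$

For fixed $u$, the function $a^{-1}\ln(1+e^{au})$ decreases in $a>0$. As $4\kappa<\ln q$, the subtracted term is at most $e^{4\kappa(s-k)}/(4\kappa)$. Hoeffding's lemma bounds its expectation by $\epsilon$. Receiver 2 is treated in the same way, and Proposition 1 completes the proof. $\square$

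## IV. Optimality of selection

We first bound how far feedback can separate the two reception probabilities at a single position. For $\lambda>0$ define

$$\psi_\lambda(z)=\begin{cases}z^2/(2\lambda),&|z|\le\lambda,\\ |z|-\lambda/2,&|z|>\lambda,\end{cases}\qquad\quad b(\lambda)=\frac V\lambda+\frac4{\sqrt\lambda}.$$

The function $\psi_\lambda$ is nonnegative and 1-Lipschitz, and $\psi_\lambda(z)\ge|z|-\lambda/2$.

**Lemma 1.** *Let $(x_i,y_i)$, $0\le i\le\nu$, be a finite-valued martingale in $[0,1]^2$ that starts at $(p_1,p_2)$ and changes at most one coordinate at each step. Put*

$$z_i=(y_i-p_2)-(x_i-p_1),\qquad \mathcal D=\mathbb E\,d(x_\nu\|p_1)+\mathbb E\,d(y_\nu\|p_2).$$

*Then $\mathbb Ez_\nu^2\le\mathcal D/2$ and $\mathbb E\psi_\lambda(z_\nu)\le b(\lambda)\mathcal D$.*

*Proof.* Let $u_i=|z_i-z_{i-1}|$ and $d_i=d(x_i\|x_{i-1})+d(y_i\|y_{i-1})$. The martingale property gives $\sum_i\mathbb Ed_i=\mathcal D$. Only one coordinate moves, so Pinsker's inequality gives $d_i\ge2u_i^2$. Hence

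$$\mathbb Ez_\nu^2=\sum_i\mathbb Eu_i^2\le\mathcal D/2.\tag{3}$$

Put $\eta=\sqrt\lambda$. Let $\sigma$ be the first index at which a coordinate is farther than $\eta$ from its initial value, with $\sigma=\nu$ if there is none. Every step satisfies

$$\psi_\lambda(z_i)-\psi_\lambda(z_{i-1})-\psi_\lambda'(z_{i-1})(z_i-z_{i-1})\le\min\Big\{\frac{u_i^2}{2\lambda},\,2u_i\Big\}.$$

Consider a step $i\le\sigma$. If $u_i\le\eta$, the moving coordinate stays within $2\eta$ of its initial value. The second derivative of $d(w\|\cdot)$ in $w$ is $1/(w(1-w))$, so $u_i^2\le2(V+2\eta)d_i$. If $u_i>\eta$, then $2u_i\le2u_i^2/\eta\le d_i/\eta$. Summing up to $\sigma$ and taking expectations gives

$$\mathbb E\psi_\lambda(z_\sigma)\le\Big(\frac{V+2\eta}\lambda+\frac1\eta\Big)\mathcal D .$$

The mean squared distance of $(x_\sigma,y_\sigma)$ from $(p_1,p_2)$ is at most $\sum_i\mathbb Eu_i^2$. Thus $\Pr\{\sigma<\nu\}\le\mathcal D/(2\eta^2)$. Also $\mathbb E(z_\nu-z_\sigma)^2\le\mathcal D/2$, so Cauchy–Schwarz gives $\mathbb E|z_\nu-z_\sigma|\le\mathcal D/(2\eta)$. The Lipschitz property now yields the claim. $\square$

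The next lemma uses the sequential coupling of Marton [15], run forward for one receiver and backward for the other. Time reversal plays a similar role in the proof by Courtade, Fathi and Mikulincer [16] of Fathi's Gaussian transport inequality [17].

**Lemma 2.** *Suppose that $F$ consists of erasure reports, and put $\rho=H(F)/n$. There is a joint law of $(F,\tilde S_1,\tilde S_2)$ such that each $(F,\tilde S_j)$ is distributed as $(F,S_j)$ and the following holds. For any weights $a_t=a_t(F^{t-1},\tilde S_1^{t-1})\in[0,1]$, define*

$$\bar a=\frac1n\sum_t\mathbb Ea_t,\qquad \Gamma=\frac1n\,\mathbb E\sum_{t\in\tilde S_2\setminus\tilde S_1}a_t .$$

*If $\Delta=0$, then for every $\lambda>0$,*

$$\Gamma\le\frac{\bar a\lambda}4+\frac{b(\lambda)\rho}2,\qquad \mathbb E|\tilde S_1\triangle\tilde S_2|\le n\sqrt{\rho/2}.\tag{4}$$

*If $\Delta>0$, then*

$$\Gamma\le\bar a\Delta+b(2\Delta)\rho.\tag{5}$$

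*Proof.* List the feedback symbols in the order $F_{11},F_{21},F_{12},F_{22},\dots$. Given the earlier symbols, each one constrains only its sender's pattern. So the event that a prefix of this list has a given value is a product set in $(S_1,S_2)$. The two patterns are therefore independent given any prefix, and each new symbol changes the conditional law of only one of them.

Draw $F$ from its true law, and let $\omega_1,\dots,\omega_n$ be independent uniform variables on $[0,1]$. Generate $\tilde S_1$ in increasing order of $t$ and $\tilde S_2$ in decreasing order, by

$$\begin{aligned}\tilde S_{1t}&=\mathbf 1\{\omega_t\le x^{(t)}\},& x^{(t)}&=\Pr\{S_{1t}=1\mid F,\ S_{1,<t}=\tilde S_{1,<t}\},\\ \tilde S_{2t}&=\mathbf 1\{\omega_t\le y^{(t)}\},& y^{(t)}&=\Pr\{S_{2t}=1\mid F,\ S_{2,>t}=\tilde S_{2,>t}\}.\end{aligned}$$

The marginals are as required. Given $F$, the pair $(a_t,x^{(t)})$ depends only on $\omega_{<t}$, and $y^{(t)}$ depends only on $\omega_{>t}$. Neither depends on $\omega_t$. With $z^{(t)}=y^{(t)}-x^{(t)}-\Delta$, it follows that

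$$\Gamma=\frac1n\sum_t\mathbb E\big[a_t(\Delta+z^{(t)})^+\big].\tag{6}$$

We now use causality. In the true process, $S_{1t}$ and $S_{2t}$ are independent of $(F^{t-1},S_1^{t-1})$. Hence $\mathbb E[a_tx^{(t)}]=p_1\mathbb Ea_t$. Moreover,

$$\mathbb E[a_ty^{(t)}]=\mathbb E\big[\mathbb E[a_t|F]\,\Pr\{S_{2t}=1|F\}\big]=\mathbb E\big[a_t(F^{t-1},S_1^{t-1})S_{2t}\big]=p_2\mathbb Ea_t .$$

The first equality holds because $\omega_{<t}$ and $\omega_{>t}$ are independent. The second holds because the true patterns are independent given $F$. Thus

$$\mathbb E[a_tz^{(t)}]=0.\tag{7}$$

Fix $t$, and follow the conditional probabilities of $S_{1t}=1$ and $S_{2t}=1$ as the feedback symbols are revealed one at a time. Then reveal $\omega_{<t}$ and move the first coordinate to $x^{(t)}$. Finally, reveal $\omega_{>t}$ and move the second to $y^{(t)}$. This is a martingale as in Lemma 1. Call its divergence $\mathcal D_t$. The chain rule, applied forward to $S_1$ and backward to $S_2$, gives

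$$\sum_t\mathcal D_t=I(S_1;F)+I(S_2;F)\le I(S_1,S_2;F)\le n\rho ,$$

where we used the independence of $S_1$ and $S_2$. Lemma 1 yields

$$\frac1n\sum_t\mathbb E\psi_\lambda(z^{(t)})\le b(\lambda)\rho,\qquad \frac1n\sum_t\mathbb E(z^{(t)})^2\le\frac\rho2.\tag{8}$$

Suppose that $\Delta=0$. By (7), the $t$-th term of (6) equals $\frac12\mathbb E[a_t|z^{(t)}|]$. Since $a|z|\le a\lambda/2+\psi_\lambda(z)$ for $a\in[0,1]$, the first part of (4) follows from (8). The second part follows from (8) and $\Pr\{\tilde S_{1t}\ne\tilde S_{2t}\}=\mathbb E|z^{(t)}|$.

If $\Delta>0$, use instead

$$a(\Delta+z)^+=a(\Delta+z)+a(-z-\Delta)^+\le a(\Delta+z)+\psi_{2\Delta}(z).$$

Together with (6)–(8), this gives (5). $\square$

**Lemma 3.** *For any sequence of codes with erasure reports and vanishing error probability, there are weights as in Lemma 2 such that*

$$R_1\le p_1(1-\bar a)+o(1),\qquad R_2\le p_1\bar a+\Gamma+o(1).\tag{9}$$

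*Proof.* Measure entropy in packets. The triple $(S_1,S_2,F)$ is independent of $M$. For a feedback sequence $f$, let $X(M,f)$ be the resulting input word, and define

$$\phi_f(A)=H\big(X_A(M,f)\mid M_1\big),\qquad A\subseteq\{1,\dots,n\}.$$

This set function is monotone and submodular. Let $a_t$ be the increase of $\phi_F$ when $t$ is added to the positions received by receiver 1 before time $t$. It lies in $[0,1]$. It depends on $F$ only through $F^{t-1}$, because $X^t$ does. Consequently,

$$\mathbb E\phi_F(S_1)=\sum_t\mathbb E[S_{1t}a_t]=np_1\bar a .$$

Give both patterns to both receivers. Fano's inequality yields

$$\begin{aligned}nR_1-o(n)&\le I(M_1;Y_1^n|S_1,S_2)\le np_1-\mathbb E\phi_F(S_1),\\ nR_2-o(n)&\le I(M_2;Y_2^n|M_1,S_1,S_2)=\mathbb E\phi_F(S_2).\end{aligned}$$

Under the coupling of Lemma 2, monotonicity and submodularity give

$$\phi_F(\tilde S_2)\le\phi_F(\tilde S_1\cup\tilde S_2)\le\phi_F(\tilde S_1)+\sum_{t\in\tilde S_2\setminus\tilde S_1}a_t .$$

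Taking expectations proves (9). $\square$

Without feedback, the capacity region is $R_1/p_1+R_2/p_2\le1$. The effect of feedback depends on whether $\Delta$ vanishes. We begin with unequal receivers.

**Proposition 3.** *Let $\Delta>0$. Let $\gamma$ be the least constant such that*

$$R_1/p_1+R_2/p_2\le1+\gamma r$$

*for all rates achievable with erasure reports, at all feedback rates. Then $\gamma\le b(2\Delta)/p_2<\infty$. As $p_1,p_2\to p\in(0,1)$,*

$$\gamma=(1+o(1))\,\frac{1-p}{2\Delta}.$$

*Proof.* By (5) and (9), $R_2\le p_2\bar a+b(2\Delta)r+o(1)$. Combining this with the bound on $R_1$ gives $\gamma\le b(2\Delta)/p_2$, which has the stated asymptotics.

For the lower bound, use Proposition 2 with its smallest $\tau$. Rearranging (2) gives

$$p_1\tau\Big(\frac{R_1}{p_1}+\frac{R_2}{p_2}-1\Big)\ge\mathbb E[(s_1-mp_1)\mathbf 1\{J=1\}]-\frac{\beta k\Delta}{p_2}-\frac{h(\beta)}{\ln2}-2\epsilon .$$

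Let $J=1$ exactly when $s_1\ge m(p_1+2\Delta)$, so that $\tau r=h(\beta)$. Take $\kappa=\Delta^{2/3}$, and put

$$d_0=d(p_1+2\Delta\|p_1)=(1+o(1))\frac{2\Delta^2}{p(1-p)}.$$

For small $\Delta$ we have $2\kappa^2>d_0$. Fix such a channel and let $m\to\infty$. Then $\beta=e^{-m(d_0+o(1))}$, $h(\beta)=\beta m(d_0+o(1))$ and $\epsilon=o(\beta)$. Dividing by $p_1h(\beta)$ gives

$$\gamma\ge\frac{\Delta(1-\kappa/p_2)}{p_1d_0}-\frac1{p_1\ln2}.$$

This also equals $(1+o(1))(1-p)/(2\Delta)$. $\square$

For equal receivers the gain per feedback nat is unbounded. Our main result gives the exact leading term of the gain.

**Theorem 1.** *Let $p_1=p_2=p\in(0,1)$, so that $V=p(1-p)$, and fix $\alpha\in(0,1/2]$. Let $R(\alpha)$ be the largest $R$ for which $((1-\alpha)R,\alpha R)$ is achievable with erasure reports of rates $r_1,r_2$. As $r=r_1+r_2\to0$,*

$$R(\alpha)=p+\sqrt{\alpha Vr/2}+O(r^{3/4}).\tag{10}$$

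*The sum capacity with erasure reports is $p+\frac12\sqrt{Vr}+O(r^{3/4})$.*

*If the feedback may also depend on the contents of the packets, then (10) holds with an additional error $O\big(\sqrt r\,\ln(1/r)/\ln q\big)$. All implied constants depend only on $p$ and $\alpha$.*

*Proof. Achievability.* In Proposition 2 choose

$$m=\lceil r^{-3/4}\rceil,\qquad \kappa=r^{1/4},\qquad \tau=m+\frac{k+1}p,\qquad \theta=\sqrt{2r\tau}.$$

Then $\tau=2m(1+O(r^{1/4}))$, $\theta^2=O(r^{1/4})$ and $\epsilon\to0$. Put $\xi=(s_1-mp)/\sqrt{mV}$, and use the label distribution

$$\Phi(1|s_1)=\tfrac12(1+\tanh\theta\xi).$$

Comparing it with a uniform label gives

$$I(s_1;J)\le\mathbb E[\theta\xi\tanh\theta\xi-\ln\cosh\theta\xi]\le\theta^2/2=r\tau ,$$

since the derivative of $u\tanh u-\ln\cosh u$ is $u/\cosh^2u$. Feedback rate $r$ therefore suffices.

The variable $\xi$ has mean zero, variance one and bounded fourth moment, and $|\tanh u-u|\le|u|^3/3$. Hence $\beta=\frac12+O(\theta^3)$ and

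$$\mathbb E[(s_1-mp)\mathbf 1\{J=1\}]=\tfrac12\theta\sqrt{mV}\,(1+O(\theta^2)).$$

Substitute in (2) and use $p\tau=mp+k+1$. The result is

$$R_1+R_2=p+\tfrac12\sqrt{Vr}+O(r^{3/4}),\qquad R_j=\tfrac p2+O(\sqrt r).\tag{11}$$

Time sharing between this scheme and its mirror image, in proportions $r_1/r$ and $r_2/r$, gives (11) for any division of the feedback.

Now run the scheme for a fraction $\mu=2\alpha-c\sqrt r$ of the time, at feedback rate $r/\mu$. For a large enough constant $c$, it contributes at most $\alpha p$ to each user's rate. Fill the remaining time with single-user transmission at rate $p$, divided so that user 2 has exactly the share $\alpha$. The sum rate is $p+\frac12\sqrt{\mu Vr}+O(r^{3/4})$, which is (10).

*Converse for erasure reports.* We may assume $R\ge p$. Then $R_1\ge(1-\alpha)p$, and (9) forces $\bar a\le\alpha+o(1)$. Adding the two bounds in (9) and applying (4) gives

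$$R\le p+\frac{\alpha\lambda}4+\frac{Vr}{2\lambda}+\frac{2r}{\sqrt\lambda}.\tag{12}$$

The choice $\lambda=\sqrt{2Vr/\alpha}$ proves (10). In any rate pair, one of the users has a share of at most $1/2$. By symmetry, (12) with $\alpha=1/2$ therefore bounds the sum capacity.

*Converse for unrestricted feedback.* We work with entropies in nats. Once $M$ is fixed, $Y_j^t$ is a function of $(S_j^t,F^{t-1})$, so the feedback again consists of erasure reports. Apply Lemma 2 for each value of $M$ and average. Since $H(F|M)\le nr$, the bounds (4) hold with $\rho=r$, for weights that may also depend on $M$.

Let $\tilde Y_j$ be the word $X(M,F)$ seen through the pattern $\tilde S_j$. Let $P_t$ be the conditional distribution of $X_t$ given $(M_1,\tilde Y_1^{t-1})$. Define

$$a_t=\frac{-\ln\big(\frac12P_t(X_t)+\frac1{2q}\big)}{\ln(2q)}\in[0,1],\qquad w=\frac{\sum_tH(X_t|M_1,Y_1^{t-1})}{n\ln q}.$$

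These weights are admissible, and $\bar a\ln(2q)\le w\ln q+\ln2$. We also have

$$H(Y_1^n)\le nh(p)+np\ln q,\qquad H(Y_1^n|M_1)=nh(p)+npw\ln q,\qquad H(Y_2^n|M)\ge nh(p).$$

Given $(M_1,\tilde Y_1)$, describe $\tilde Y_2$ by first specifying where the patterns differ, and then coding each missing packet with the distribution $\frac12P_t+\frac1{2q}$. For $r\le1/2$, this shows that

$$H(Y_2^n|M_1)\le H(Y_1^n|M_1)+nh\big(\sqrt{r/2}\big)+n\Gamma\ln(2q).$$

Overhearing $F$ gives a receiver at most $nr$ further nats. Up to terms that vanish as $n\to\infty$, Fano's inequality yields

$$R_1\le p(1-w)+\frac r{\ln q},\qquad R_2\le pw+\frac{\Gamma\ln(2q)+h(\sqrt{r/2})+r}{\ln q}.$$

For $R\ge p$, the first bound gives $w\le\alpha+r/(p\ln q)$. Add the two bounds and use (4) with the same $\lambda$ as before. We obtain the right side of (12), plus $O(\sqrt r\ln(1/r)/\ln q)$. $\square$

## V. Selection by a threshold

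An erasure receiver knows how much information it has obtained. On other channels it may learn this only by decoding. We therefore use a threshold bit like that of [1], which here signals correct decoding at a rate slightly above capacity.

Let $W_1=W_2=W$ have capacity $C>0$ and be of one of two kinds:

1. a finite channel with all transition probabilities positive;
2. the Gaussian channel with unit noise variance, with $\sum_tX_t^2\le nP$ almost surely.

Let $P^*$ be the capacity-achieving output distribution. In the finite case, fix a capacity-achieving input $Q$, and let $V_W$ be the variance of $\ln(W(Y|X)/P^*(Y))$ under $Q\circ W$. It is positive, since otherwise some row of $W$ would equal $e^CP^*$, forcing $C=0$. In the Gaussian case, let $V_W=P(P+2)/(2(1+P)^2)$.

**Theorem 2.** *For such a channel, let $C_\Sigma(r)$ be the sum capacity, in nats, with unrestricted feedback of rates $r_1=r_2=r/2$. There is a constant $c_W$ such that, for all sufficiently small $r$,*

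$$\tfrac1{50}\sqrt{V_Wr}\ \le\ C_\Sigma(r)-C\ \le\ c_W\sqrt r .$$

*Proof. Achievability.* A frame consists of two independent blocks of length $m$, one for each user. We describe the first; the second is its mirror image.

The block carries a uniform symbol $U=U_1$ with $L$ values, where

$$L=\Big\lceil\exp\Big(mC+\tfrac32\sqrt{mV_W}\Big)\Big\rceil .$$

The inner codewords are drawn independently from $Q^m$, or uniformly from the sphere of radius $\sqrt{mP}$. Let $\mathbf Y$ and $\mathbf Y'$ be the outputs at receivers 1 and 2, and define

$$i(\mathbf x,\mathbf y)=\sum_t\ln\frac{W(y_t|x_t)}{P^*(y_t)} .$$

For the transmitted word, this statistic is distributed as a sum of $m$ i.i.d. terms of mean $C$ and variance $V_W$. In the Gaussian case this follows by rotating the word to $(\sqrt P,\dots,\sqrt P)$.

The output density of a random codeword is at most $c_0(P^*)^m$, with $c_0$ independent of $m$. In the finite case $c_0=1$. For the sphere and all large $m$, this bound is proved in [18].

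Receiver 2 returns $J=1$ if some codeword has $i(\mathbf x,\mathbf Y')\ge\ln L+\ln m$, and $J=0$ otherwise. The disclosure $Z'$ for this block consists of $J$, together with $U$ if $J=1$. Put

$$A=H(Z'|\mathbf Y,B),\qquad A'=H(Z'|\mathbf Y',B).$$

By symmetry, Proposition 1 applies with $\tau=2m+(A+A')/C$. Since $H(Z'|U)\le\ln2$, it gives $\tau R_j\ge I(U;\mathbf Y|B)+A-\ln2$. Therefore

$$\tau(R_1+R_2-C)\ge2\big(I(U;\mathbf Y|B)-mC\big)+A-A'-2\ln2.\tag{13}$$

We bound the three information terms in turn. Write $i=i(\mathbf X,\mathbf Y)$. Jensen's inequality over the other codewords gives

$$I(U;\mathbf Y|B)\ge\mathbb E\big[i-\ln(c_0+e^i/L)\big]\ge mC-\mathbb E(i-\ln L)^+-\ln(1+c_0).\tag{14}$$

By Markov's inequality and the union bound, some wrong codeword passes the threshold with probability at most $c_0/m$. Receiver 2 can thus guess $Z'$ with that error probability, and Fano's inequality gives $A'=O(1)$.

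The outputs are conditionally independent, so conditioning on $J=1$ leaves the channel to $\mathbf Y$ unchanged. Hence $I(U;\mathbf Y|B,J=1)\le mC$. Also,

$$\Pr\{J=1\}\big(\ln L-H(U|B,J=1)\big)\le I(U;J|B)\le\ln2 .$$

It follows that

$$A\ge\Pr\{J=1\}\,H(U|\mathbf Y,B,J=1)\ge\Pr\{i\ge\ln L+\ln m\}\,(\ln L-mC)-\ln2 .$$

In the other direction, (14) gives $A\le\ln2+H(U|\mathbf Y,B)=O(\sqrt m)$. Thus $\tau=2m+O(\sqrt m)$.

Let $\zeta$ be standard normal. By the central limit theorem and boundedness of the normalized second moments, the right side of (13) is at least

$$\sqrt{mV_W}\Big[\tfrac32\Pr\{\zeta>\tfrac32\}-2\,\mathbb E(\zeta-\tfrac32)^+-o(1)\Big].$$

The constant in brackets exceeds $0.041$. Each receiver returns one bit per frame, so $m=\lceil(\ln2)/r\rceil$ meets the feedback constraint. The lower bound follows because $0.041/(2\sqrt{\ln2})>1/50$.

*Converse.* We use the entropy-continuity method of Polyanskiy and Wu [19]. Given $(M,F)$, the outputs have the memoryless channel law for the word $X(M,F)$, conditioned on an event of probability $\Pr\{F|M\}$. Let $\hat Y$ be a fresh output of $W^n$ for the same word. Then

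$$\mathbb E\,D\big(P_{Y_j^n|M,F}\,\big\|\,P_{\hat Y|M,F}\big)\le H(F|M)\le nr.\tag{15}$$

A law at divergence $D$ from a product law can be coupled to it with expected Hamming distance at most $\sqrt{nD/2}$ [15]. If the reference law is Gaussian with identity covariance, there is a coupling with expected squared distance at most $2D$ [20]. Use these couplings for $Y_j^n$ and $\hat Y$, given $(M,F)$.

Let $K$ stand for either $(M_1,F)$ or $(M,F)$, and let $g$ be the density of $\hat Y$ given $K$. It is a mixture of channel laws. In the finite case, changing one letter changes $\ln g$ by at most $\ln(1/\min W)$. In the Gaussian case, $\|\nabla\ln g(y)\|\le\|y\|+\sqrt{nP}$, and both outputs have mean energy at most $n(1+P)$. In either case the coupling gives

$$\big|\mathbb E\ln g(Y_j^n)-\mathbb E\ln g(\hat Y)\big|\le cn\sqrt r,$$

where $c$ depends only on the channel.

By (15) and convexity, the cross-entropy $-\mathbb E\ln g(Y_j^n)$ exceeds $H(Y_j^n|K)$ by at most $nr$. With differential entropies in the Gaussian case, we obtain

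$$|H(Y_j^n|K)-H(\hat Y|K)|\le n(c\sqrt r+r).$$

Using this for both receivers and both choices of $K$ gives

$$I(M_2;Y_2^n|M_1,F)\le I(M_2;Y_1^n|M_1,F)+4n(c\sqrt r+r).$$

Finally, by Fano's inequality,

$$\begin{aligned}n(R_1+R_2)-o(n)&\le I(M_1;Y_1^n,F)+I(M_2;Y_2^n|M_1,F)+nr\\ &\le I(M;Y_1^n,F)+n(4c\sqrt r+5r)\\ &\le n(C+4c\sqrt r+6r).\end{aligned}$$

This proves the upper bound. $\square$

## VI. Discussion

The effect is visible at moderate block lengths. Take $p=1/2$, $m=500$ and $\kappa=0.08$ in Proposition 2, with $J=1$ exactly when $s_1>250$. The scheme returns one bit per 1082 channel uses and gains more than $3.4$ packets for that bit. By comparison, reporting every erasure of one receiver costs one bit per use and raises the sum capacity by $0.1$ packet per use [6], [7].

Lemma 2 explains why only the total feedback rate enters Theorem 1. Bounding the two receivers separately would give $\sqrt{r_1}+\sqrt{r_2}$ in place of $\sqrt{r_1+r_2}$. The smaller value holds because each feedback symbol moves the conditional law of only one pattern, and the opposite time directions preserve this property in the coupling.

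The exact coefficient is proved for two receivers with independent erasures. It holds for erasure reports with any packet size, and for unrestricted feedback when $\ln q$ is large compared with $\ln(1/r)$. We do not know whether reports about packet contents improve it for a fixed small alphabet. For the channels of Theorem 2 we have determined only the order of the gain, and have not optimized the constant $1/50$. The capacity at intermediate feedback rates is not determined here.
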